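\documentclass[10pt, journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[sort,compress]{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Rm}{R^{\mathrm{meta}}_N}
\allowdisplaybreaks

\title{Meta-Learning Adversarial Bandits\\ without a Gap Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a learner that plays $N$ adversarial bandit tasks in succession, each with $K$ arms and $T$ rounds. Its performance is the \textit{meta-regret}, the regret per task against the best arm of each task. Existing entropy-based guarantees either measure task similarity through the learner's own estimates of the best arms, or assume a gap that makes those estimates correct. Khodak et al.\ (2023) asked whether one can adapt to the true optima without a gap, and whether one can do so at all for linear bandits. For multi-armed bandits we answer the question with the optimal leading term. If $p_1\ge p_2\ge\dots$ are the unknown frequencies of the true best arms, our polynomial-time algorithm has meta-regret $\mathcal{O}(\sum_{a\ge2}\min\{p_aT,\sqrt{p_aT}\})$, plus a term that decays as $N^{-1/3}$. A lower bound matches the leading term for every frequency vector. For linear bandits on the $d$-dimensional Euclidean ball, we show that the optimal leading term is $\min\{\overline{D}^2T,\sqrt{dT}\}$ up to logarithmic factors, where $\overline{D}^2\ge16/T$ is the variance of the true optima.
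\end{abstract}

\section{Introduction}

Meta-learning uses the experience gathered on earlier tasks to speed up learning on later ones. In its online form, an inner learner plays each task and an outer learner decides where the inner learner starts \cite{finn2019,balcan2019,khodak2019,denevi2019}. With full information, the optimum of a task can be computed when the task ends. The outer learner trains on these optima, and the regret per task comes to depend on their spread rather than on the size of the domain.

Bandit feedback removes this training signal. The learner sees only the losses of the actions it plays, so it may never find out which action was best. Khodak, Osadchiy, Harris, Balcan, Levy, Meir and Wu \cite{khodak2023} train the outer learner on estimated optima instead. Their bounds are then expressed through the entropy of those estimates, which can be large even if the same arm is best in every task. For multi-armed bandits they pass to the true optima by assuming a gap between the best arm and the others. They leave open whether one can adapt to the similarity of the true optima without a gap, and whether this is possible at all in bandit linear optimization.

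In this paper, we resolve the first question, and we resolve the second for the Euclidean ball. Our learner never tries to identify a best arm.

Our approach follows the two-loop structure of the meta-learning control algorithm of Muthirayan, Kalathil and Khargonekar \cite{mkk2022}, which builds on \cite{balcan2019,khodak2019}. It first expresses the regret of a task as a function of the initialization. It then handles unknown task similarity by keeping a guess on a geometric grid and raising it whenever a task gives evidence that the guess is too small. Our outer update resembles the second step in that it needs only evidence of failure, and bandit feedback can supply such evidence: one can test whether a given arm beats the learner by a given margin. We keep one guess for each arm and each margin, and these guesses determine the whole initialization.

\textbf{Our contributions:} Let $p$ be the empirical distribution of the true best arms, and let $\Psi(p)$ be the sum of $\min\{p_aT,\sqrt{p_aT}\}$ over all arms except the most frequent one. We give a polynomial-time algorithm with meta-regret $\mathcal{O}(\Psi(p))+\mathrm{poly}(K,T)N^{-1/3}$. It needs neither a gap nor knowledge of $p$. We prove that $\Omega(\Psi(p))$ is unavoidable for every $p$. The leading term improves on that of \cite{khodak2023} even when a gap is present, in one example from $K^{1/4}\sqrt T$ to $\sqrt T\log K$. As a by-product, our inner algorithm attains the entire Pareto regret frontier of adversarial bandits up to a constant factor. For linear bandits on the ball we find a threshold: up to logarithmic factors, similarity of the true optima helps exactly when their variance is below $\sqrt{d/T}$.

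\vspace{0.3cm}
\noindent\textbf{Related Works:}

\textit{Meta-Learning for Bandits:} The closest work is \cite{khodak2023}, with its precursor \cite{osadchiy2022}; we review it in Section~\ref{sec:review}. Azizi et al.\ \cite{azizi2022} compete with the best set of $s$ arms, for a given $s$, by a reduction to bandit submodular maximization \cite{streeter2008}. Their leading term per task is $\widetilde{\mathcal{O}}(s\sqrt{sT})$, which improves to $\widetilde{\mathcal{O}}(\sqrt{sT})$ if the best arms are identifiable. Like them, we give up a small fraction of the tasks to exploration. The recent work \cite{li2026} treats adversarial linear contextual bandits with random action sets, which is a different model.

\textit{Unbalanced Regret Guarantees:} Lattimore \cite{lattimore2015} characterized the achievable vectors of per-arm regrets for stochastic bandits. For adversarial losses he showed how to favor one arm, at the price of an extra logarithm. Our single-task lower bound adapts his argument, with noise shared between the arms as in \cite{gerchinovitz2016}. Our inner algorithm combines the Tsallis regularizer \cite{audibert2009,zimmert2021} with a variant of implicit exploration \cite{kocak2014,neu2015}. It also uses a learning rate that increases over time to create negative regret terms, a device known from \cite{bubeck2017,agarwal2017}. Our outer update has the form of a virtual queue \cite{neely2010}.

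\textbf{Notations:} We write $[K]=\{1,\dots,K\}$, $[x]_+=\max\{x,0\}$, $e_a$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\ind{\cdot}$ for an indicator. Unmarked norms are Euclidean and logarithms are natural. The symbols $\mathcal{O}$ and $\Omega$ hide universal constants only, and $\widetilde{\mathcal{O}}$ also hides logarithms.

\section{Problem Setting}

The learner faces tasks $i=1,\dots,N$. In round $t\le T$ of task $i$ it selects an arm $A_{i,t}\in[K]$ and observes only its loss $\ell_{i,t,A_{i,t}}$. Let $L_{i,a}=\sum_t\ell_{i,t,a}$, let $a^\star_i$ be any arm that minimizes it, and let $L^\star_i$ be the minimum. The \textbf{task regret} and the \textbf{meta-regret} are
\begin{equation*}
R^i_T=\E\sum_{t=1}^T\ell_{i,t,A_{i,t}}-L^\star_i,\qquad \Rm=\frac1N\sum_{i=1}^NR^i_T .
\end{equation*}

\begin{assumption}[Losses]\label{ass}
The vectors $\ell_{i,t}\in[0,1]^K$ are arbitrary and are fixed before play begins. The learner knows $N$, $K\ge2$ and $T\ge16$.
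\end{assumption}

Let $p_a$ be the fraction of tasks with $a^\star_i=a$. We measure the dissimilarity of the tasks by
\begin{equation*}
\Psi(p)=\min_{o\in[K]}\sum_{a\ne o}\psi(p_a),\quad \psi(q)=\min\{qT,\sqrt{qT}\}.
\end{equation*}
The minimum is attained at a most frequent arm. If only $s$ arms are ever best, then $\Psi(p)\le\sqrt{(s-1)T}$. In comparison, learning each task independently gives $\mathcal{O}(\sqrt{KT})$ \cite{audibert2009}. Our upper bounds hold for every way of breaking ties among best arms.

\section{Review: Meta-Initialization}\label{sec:review}

In \cite{mkk2022}, gradient descent with step size $\eta$ starts task $i$ at $M^{\mathrm m}_i$. The main part of its regret is at most
\begin{equation}\label{eq:review}
\frac{\norm{M^\star_i-M^{\mathrm m}_i}^2}{2\eta}+\eta\widetilde G^2T,
\end{equation}
where $M^\star_i$ is the optimum in hindsight and $\widetilde G$ is a problem constant. The outer loop moves $M^{\mathrm m}_i$ toward the past optima. It takes $\eta$ proportional to a guess $D_i$, and multiplies the guess by a fixed factor whenever $\norm{M^\star_i-M^{\mathrm m}_i}>D_i$.

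The bandit algorithm of \cite{khodak2023} rests on the analogue of \eqref{eq:review} for Tsallis divergences. As $N\to\infty$, its leading term has order
\begin{equation}\label{eq:old}
\min_{0<\beta\le1}\sqrt{H_\beta K^\beta T/\beta},\qquad H_\beta=\frac{\sum_ap_a^\beta-1}{1-\beta}.
\end{equation}
In the absence of a gap, $p$ must be replaced here by the distribution of the estimated optima.

Two changes are needed to reach $\Psi(p)$. First, the second term of \eqref{eq:review} ignores the initialization, and its bandit analogue causes the factor $K^\beta$ in \eqref{eq:old}. Second, the outer loop must work without the optimum.

\section{Meta-Learning Bandit Algorithm}

An \textit{initialization} consists of an \textit{anchor} arm $o$ and a \textit{rate} $\gamma_a\in\{0\}\cup[1/T,\infty)$ for each $a\ne o$. We write $\Gamma=\sum_{a\ne o}\gamma_a$. An arm of rate zero is ignored. Any other arm $a\ne o$ starts with a handicap $1/\gamma_a$ relative to the anchor. Algorithm~\ref{alg:in} is the inner loop. Its regularization weight $c_t$ decreases during the task, and this decrease pays for the variance of the loss estimates.

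\begin{algorithm}[t]
\caption{Anchored Bandit (AB) Algorithm}\label{alg:in}
\begin{algorithmic}
\STATE \textbf{Input:} anchor $o$, rates $(\gamma_a)_{a\ne o}$
\STATE Set $\gamma_o=1/\sqrt T$ and $S=\{a:\gamma_a>0\}$
\STATE Set $b_o=0$, and $b_a=1/\gamma_a$ for $a\in S\setminus\{o\}$
\STATE Define $H(x)=\sum_{a\in S}\sqrt{x_a}-1$, $c_t=10\sqrt T\,(2-\frac{t-1}{T})$
\FOR{$t=1,\dots,T$}
\STATE Let $x_t$ be the distribution on $S$ that minimizes
\STATE \quad $F_t(x)=\ip{b+\sum_{s<t}m_s}{x}-2c_tH(x)$
\STATE Draw $A_t\sim x_t$ and receive $\ell_{t,A_t}$
\STATE Set $\hat\ell_{t,a}=\ell_{t,a}\ind{A_t=a}/(x_{t,a}+\gamma_a(1-x_{t,a}))$
\STATE Set $m_t=\hat\ell_t+\gamma_o(\mathbf 1-e_o)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first choose the initialization when $p$ is given, and then show how to learn it.

\subsection{Algorithm with the Knowledge of $p$}

\begin{theorem}\label{thm:in}
On any fixed sequence of losses in $[0,1]^K$, the expected regret of Algorithm~\ref{alg:in} is at most $401T\Gamma$ against the anchor, and at most
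\begin{equation*}
401T\Gamma+1/\gamma_a+\sqrt T
\end{equation*}
against any other $a\in S$. In particular, let $o$ maximize $p_o$ and let $\gamma_a=\sqrt{p_a/T}\,\ind{p_a\ge1/T}$ for $a\neq o$. Using this initialization in every task gives $\Rm\le403\,\Psi(p)$.
\end{theorem}

\begin{remark}[Dependence on the initialization]
The number of arms does not appear in these bounds. Unlike in \eqref{eq:review}, the initialization controls the cost of exploration as well as the cost of reaching the optimum.
\end{remark}

\subsection{Algorithm without the Knowledge of $p$}

Define the grid of margins and their target frequencies by
\begin{equation*}
\mathcal V=\{2^k\sqrt T: k=0,1,\dots\}\cap[0,T],\qquad \theta_v=T/v^2 .
\end{equation*}
Note that $1/T\le\theta_v\le1$. For each anchor $o$, arm $j\ne o$ and margin $v$, the outer loop keeps a number $y^o_{j,v}\ge0$. In a task with anchor $o$, arm $j$ receives a Poisson number of tickets with mean $y^o_{j,v}$, and each ticket adds $1/v$ to its rate.

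The inner loop learns from a random half of the rounds only. In an occasional \textit{audit}, the other half is spent on one arm $j$. The audit thus compares $j$ with the inner loop without changing what the inner loop sees. If $j$ wins by a margin of order $v$ with frequency above $3\theta_v$, then $y^o_{j,v}$ rises, and otherwise it falls. The anchor is chosen by exponential weights. Algorithm~\ref{alg:out} gives the details.

\begin{algorithm}[t]
\caption{Meta-Learning Anchored Bandit (M-AB) Algorithm}\label{alg:out}
\begin{algorithmic}
\STATE \textbf{Input:} $N,K,T$
\STATE Set $\alpha=\min\{1,(K^4\log^4T/N)^{1/3}\}$, $n=\frac{\alpha N}{K(K-1)}$, $\eta=\frac1{\sqrt n}$
\STATE Set all $y^o_{j,v}=0$, and let $\pi$ be uniform on $[K]$
\FOR{$i=1,\dots,N$}
\STATE With probability $\alpha$, declare an audit and draw a uniform ordered pair $(o,j)$ of distinct arms; otherwise draw $o\sim\pi$
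\STATE Draw independent $k_{a,v}\sim\mathrm{Poisson}(y^o_{a,v})$, and set $\gamma_a=\sum_{v\in\mathcal V}k_{a,v}/v$ for $a\ne o$
\STATE Start Algorithm~\ref{alg:in} from $(o,\gamma)$
\FOR{$t=1,\dots,T$}
\STATE Get $A_t$ from Algorithm~\ref{alg:in} and draw a fair bit $\xi_t$
\STATE In an audit with $\xi_t=0$ play $j$; otherwise play $A_t$
\STATE Report the loss $\xi_t\ell_{i,t,A_t}$ to Algorithm~\ref{alg:in}
\ENDFOR
\IF{the task is an audit}
\STATE Set $V=\sum_t\xi_t\ell_{i,t,A_t}$ and $W=V-401T\Gamma$
\STATE Set $L''_j=\sum_t(1-\xi_t)\ell_{i,t,j}$, and for all $v\in\mathcal V$ update
\STATE \quad $y^o_{j,v}\leftarrow[y^o_{j,v}+\eta(\ind{W-L''_j>6v}-3\theta_v)]_+$
\STATE Multiply $\pi_o$ by $e^{-\eta V/T}$ and normalize $\pi$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm stores $\mathcal{O}(K^2\log T)$ numbers, and computing $x_t$ is a one-dimensional root-finding problem. Our main result is the following pair of bounds.

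\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Then the M-AB algorithm (Algorithm~\ref{alg:out}) satisfies
\begin{equation*}
\Rm\le\mathcal{O}\left(\Psi(p)+T\Big(\frac{K^4\log^4T}{N}\Big)^{1/3}\right).
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:low}
Let $p$ be a distribution on $[K]$ such that every $Np_a$ is an integer. For every learner there are $N$ tasks, whose best arms are unique and have frequencies $p$, on which $\Rm\ge\Omega(\Psi(p))$. This holds even if the learner knows $p$ and is shown all losses of each task after that task ends.
\end{theorem}

\begin{corollary}[Pareto frontier]\label{cor}
Take any single-task bandit algorithm, and let $B_a$ be its worst-case expected regret against arm $a$. Some initialization of Algorithm~\ref{alg:in} has expected regret at most $\mathcal{O}(B_a)$ against every arm $a$ on every loss sequence.
\end{corollary}

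\begin{remark}[Comparison with earlier guarantees]
If $p$ is uniform on $s\ge2$ arms, then \eqref{eq:old} is $\Omega(\sqrt{sT\log(K/s)})$, while $\Psi(p)\le\sqrt{sT}$. If $p_a\propto a^{-2}$, then \eqref{eq:old} is $\Omega(K^{1/4}\sqrt T)$, while $\Psi(p)=\mathcal{O}(\sqrt T\log K)$. Compared with the gap-free bound of \cite{azizi2022}, we save a factor $s$ and the logarithms in the leading term, and we do not need to know $s$.
\end{remark}

\begin{remark}[Number of tasks]
The two theorems match once $N\ge K^4T^3\log^4T/\Psi(p)^3$. From that point on, never seeing the optima costs only a constant factor. We do not claim that the second term of Theorem~\ref{thm:main} is optimal, and the constants are large. The second term is known in advance, so the learner can use independent learning whenever it exceeds $\sqrt{KT}$.
\end{remark}

\subsection{Linear Bandits on the Ball}

Now let the actions $x_{i,t}$ and the fixed loss vectors $\ell_{i,t}$ lie in the unit ball of $\mathbb R^d$, with $d\ge2$. The learner pays and observes $\ip{\ell_{i,t}}{x_{i,t}}$. Let $u^\star_i$ be an optimal unit vector for task $i$, and let $\bar u$ be the mean of these vectors. As in \cite{mkk2022}, put $\overline D^2=\frac1N\sum_i\norm{u^\star_i-\bar u}^2$.

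\begin{theorem}\label{thm:ball}
(i) A polynomial-time learner that does not know $\overline D$ achieves
\begin{equation*}
\Rm\le\min\{\overline D^2T,\mathcal{O}(\sqrt{dT\log T})\}+3T\Big(\frac{(d+1)^2}{N}\Big)^{1/3}.
\end{equation*}
(ii) For every learner, every $N$ and every $D\in[4/\sqrt T,1]$, there are tasks with $\overline D\le D$ on which
\begin{equation*}
\Rm\ge\Omega\big(\min\{D^2T,\sqrt{dT/\log T}\}\big).
\end{equation*}
\end{theorem}

\begin{remark}[Contrast with full information]
With full information, the coefficient of $\sqrt T$ shrinks in proportion to the spread of the optima \cite{khodak2019,mkk2022}. Part (ii) rules out a bandit analogue of the form $\widetilde{\mathcal{O}}(\overline D\,\mathrm{poly}(d)\sqrt T)$. The proof of Theorem~\ref{thm:ball} is in Appendix~\ref{app:ball}.
\end{remark}

\section{Regret Analysis}

We begin with a bound on a single run of the inner loop. It holds along every sample path, which the audits require. Its proof is in Appendix~\ref{app:in}.

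\begin{lemma}\label{lem:in}
Run Algorithm~\ref{alg:in} on fixed losses in $[0,1]^K$. Let $V=\sum_t\ell_{t,A_t}$, $L_a=\sum_t\ell_{t,a}$ and $\hat L_a=\sum_t\hat\ell_{t,a}$. There is a random variable $Z$ with $\E Z=0$ and $\E Z^2\le T$ such that, for all $a\in S$,
\begin{equation}\label{eq:path}
V-401T\Gamma\le\hat L_a+(1/\gamma_a+\sqrt T)\ind{a\ne o}+Z .
\end{equation}
Moreover $\E\hat L_a\le L_a$, and for every $U\subseteq S$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_{a\in U}\gamma_a(\hat L_a-L_a)\Big)\le1 .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:in}}

Taking expectations in \eqref{eq:path} gives the first claim. For the second, an arm $a\ne o$ with $p_a\ge1/T$ contributes at most $401T\gamma_a+p_a(1/\gamma_a+\sqrt T)\le403\sqrt{p_aT}$ to the meta-regret. Any other arm $a\ne o$ contributes at most $p_aT$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

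Fix $o$ to be a most frequent best arm. Write $y_{i,j,v}$ for the value of $y^o_{j,v}$ at the start of task $i$. Sums over $j$ exclude $o$, and sums over $v$ range over $\mathcal V$.

Condition on the history before task $i$. The tickets, bits and proposed arms of a run with anchor $o$ have the same law in an ordinary task as in any audit $(o,j)$. Let $\Prb_i$ and $\E_i$ refer to this law. Define $V$, $W$ and every $L''_j$ as in Algorithm~\ref{alg:out}, whether or not they are observed, and put
\begin{equation*}
X=W-L^\star_i/2,\qquad g_{i,j,v}=\Prb_i(W-L''_j>6v).
\end{equation*}
Since $\xi_t$ is independent of $A_t$, the expected loss of an ordinary task with anchor $o$ is
\begin{equation*}
C_{i,o}=2\E_iV=L^\star_i+2\E_iX+802\sum_vv\theta_v\sum_jy_{i,j,v}.
\end{equation*}
Let $C_{i,a}$ be the corresponding expected loss for anchor $a$.

The distribution $\pi_i$ is obtained by exponential weights on losses $z_{i,a}\in[0,1]$, equal to $V/T$ for the audited anchor and to zero otherwise. The standard bound for nonnegative losses \cite{cesa2006} is
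\begin{equation*}
\sum_i(\ip{\pi_i}{z_i}-z_{i,o})\le\frac{\log K}{\eta}+\frac\eta2\sum_{i,a}\pi_{i,a}z_{i,a}^2 .
\end{equation*}
Given the history, $z_{i,a}$ has mean $\alpha C_{i,a}/(2KT)$ and second moment at most $\alpha/K$. Since $\alpha N/K=(K-1)n$ and $\log K\le K-1$, we get $\frac1N\sum_i\E[\ip{\pi_i}{C_i}-C_{i,o}]\le3T/\sqrt n$. An audit has regret at most $T$. Hence
\begin{align}
\Rm\le{}&\alpha T+\frac{3T}{\sqrt n}+(1-\alpha)\underbrace{\frac2N\sum_i\E[\E_iX]}_{\text{Excess Loss: }R_1}\nonumber\\
&+(1-\alpha)\underbrace{802\sum_vv\theta_vY_v}_{\text{Exploration: }R_2},\label{eq:split}
\end{align}
where $Y_v=\frac1N\sum_{i,j}\E y_{i,j,v}$.

The next lemma is the central step. Without a gap, many arms may beat the learner on the same task, and all of them gain tickets. Part (b) shows that this duplication is limited, because an arm can beat the learner only if no better arm has been picked up.

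\begin{lemma}\label{lem:ev}
Fix $i$ and $v$, and abbreviate $y_j=y_{i,j,v}$, $g_j=g_{i,j,v}$ and $\theta=\theta_v$.

(a) $g_j\le2\theta+e^{-y_j/2}$. If $a^\star_i=o$, then $g_j\le2\theta$.

(b) For every $\lambda\ge0$,
\begin{equation*}
\sum_jy_jg_j\le2\theta\sum_jy_j+\lambda\Prb_i(X>5v)+2e^{-\lambda/2}.
\end{equation*}

(c) If $a^\star_i=j\ne o$, then $\Prb_i(X>7v)\le g_j+\theta/4$.
\end{lemma}

\begin{IEEEproof}
Given the tickets and the bits $\xi$, Lemma~\ref{lem:in} applies to the losses $\xi_t\ell_{i,t}$, whose totals are $L'_a=\sum_t\xi_t\ell_{i,t,a}=L_{i,a}-L''_a$. Let $G_a$ be the event $|L'_a-L_{i,a}/2|\le v$. Chebyshev's inequality gives $\Prb_i(G_a^c)\le\theta/4$ and $\Prb_i(Z>v)\le\theta$. On $G_j$ we have $L''_j\le L_{i,j}/2+v$, which proves (c). On $G_j$ we also have $L''_j\ge L'_j-2v$ and $L''_j\ge L^\star_i/2-v$. Therefore the event
\begin{equation*}
\mathcal E_j=\{W-L''_j>6v\}\cap G_j\cap\{Z\le v\}
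\end{equation*}
implies both $W>L'_j+4v$ and $X>5v$. Moreover $g_j\le\frac54\theta+\Prb_i(\mathcal E_j)$.

Say that $a\ne o$ is \textit{picked up} if $k_{a,v}\ge1$ and $\hat L_a\le L'_a+v$. In that case $1/\gamma_a\le v$, so \eqref{eq:path} gives $W\le L'_a+4v$ on $\{Z\le v\}$. Thus, on $\mathcal E_j$, no arm with $L'_a\le L'_j$ is picked up.

Condition on $\xi$ and fix $U\subseteq[K]\setminus\{o\}$. If no arm of $U$ is picked up, then
\begin{equation*}
\sum_{a\in U:\,k_{a,v}\ge1}\gamma_a(\hat L_a-L'_a)\ge\sum_{a\in U}k_{a,v}.
\end{equation*}
Given the tickets, \eqref{eq:mgf} and Markov's inequality bound the probability of this by $\exp(-\sum_{a\in U}k_{a,v})$. Averaging over the tickets gives $\exp(-(1-1/e)\sum_{a\in U}y_a)$.

Order the arms by increasing $L'_a$, and let $s_j$ be the sum of $y_a$ over the arms up to and including $j$. With $P_\xi=\Prb_i(X>5v\mid\xi)$, we have shown that
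\begin{equation*}
\Prb_i(\mathcal E_j\mid\xi)\le\min\{P_\xi,e^{-s_j/2}\}.
\end{equation*}
As $s_j\ge y_j$, the first claim of (a) follows. Comparing the sum with an integral,
\begin{align*}
\sum_jy_j\Prb_i(\mathcal E_j\mid\xi)&\le\int_0^\infty\min\{P_\xi,e^{-s/2}\}\,ds\\
&\le\lambda P_\xi+2e^{-\lambda/2}.
\end{align*}
Averaging over $\xi$ proves (b).

Finally, let $a^\star_i=o$. By \eqref{eq:path}, $X\le(\hat L_o-L'_o)+(L'_o-L_{i,o}/2)+Z$. Hence $\mathcal E_j\cap G_o$ implies $\hat L_o-L'_o>3v$. By \eqref{eq:mgf}, this has probability at most $e^{-3v/\sqrt T}\le\theta/2$. So $g_j\le(\frac54+\frac14+\frac12)\theta=2\theta$.
\end{IEEEproof}

Next we record what the outer update guarantees.

\begin{lemma}\label{lem:out}
Let $\epsilon=(2\log T+3)/\sqrt n$. For all $j$ and $v$,
\begin{align}
\frac1N\sum_i\E g_{i,j,v}&\le3\theta_v+\epsilon,\label{eq:feas}\\
\frac1N\sum_i\E[y_{i,j,v}(3\theta_v-g_{i,j,v})]&\le5/\sqrt n.\label{eq:slack}
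\end{align}
\end{lemma}

\begin{IEEEproof}
Drop $j$ and $v$, and write $y_{i+1}=[y_i+\eta\zeta_i]_+$. Here $\zeta_i=0$ unless the pair $(o,j)$ is audited, which has probability $n/N$. Given the history, $\zeta_i$ has mean $\frac nN(g_i-3\theta)$ and second moment at most $9n/N$. Summing $y_{i+1}^2\le y_i^2+2\eta y_i\zeta_i+\eta^2\zeta_i^2$ from $y_1=0$ and taking expectations gives \eqref{eq:slack}.

Let $w_i=[y_i-2\log T]_+$, so that $w_{i+1}^2\le(w_i+\eta\zeta_i)^2$. If $w_i>0$, then $e^{-y_i/2}\le1/T\le\theta$, and Lemma~\ref{lem:ev}(a) gives $g_i\le3\theta$. Thus $\E[w_i\zeta_i]\le0$ and $\E w_{N+1}^2\le9\eta^2n=9$. It follows that $\eta\sum_i\E\zeta_i\le\E y_{N+1}\le2\log T+3$, which is \eqref{eq:feas}.
\end{IEEEproof}

We now bound $R_1$ and $R_2$. Define
\begin{equation*}
f_{j,v}=\frac1N\sum_{i:\,a^\star_i=j}\E[\Prb_i(X>5v)]\le p_j .
\end{equation*}
For $v>\sqrt T$, Lemma~\ref{lem:ev}(c) and \eqref{eq:feas} at the margin $v/2$ give $f_{j,v}\le13\theta_v+\epsilon$. For $v=\sqrt T$ this is trivial. Hence
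\begin{equation}\label{eq:f}
f_{j,v}\le13\min\{p_j,\theta_v\}+\epsilon .
\end{equation}

If $a^\star_i=o$, then $\E_iX\le0$ by Lemma~\ref{lem:in}. For the other tasks, $X\le T$ implies $X\le5\sqrt T+5\sum_vv\ind{X>5v}$. Since $p_j\sqrt T\le\psi(p_j)$,
\begin{equation}\label{eq:R1}
R_1\le10\Psi(p)+10\sum_{j,v}vf_{j,v}.
\end{equation}

For $R_2$, sum \eqref{eq:slack} over $j$. On tasks with $a^\star_i=o$, use $g_{i,j,v}\le2\theta_v$. On tasks with $a^\star_i=j$, use Lemma~\ref{lem:ev}(b) with $\lambda_{j,v}=2\log\max\{1,p_j/\theta_v\}\le2\log T$. This yields
\begin{equation}\label{eq:R2}
\theta_vY_v\le\sum_j\big(\lambda_{j,v}f_{j,v}+2\min\{p_j,\theta_v\}\big)+\frac{5K}{\sqrt n}.
\end{equation}
Combining \eqref{eq:f}--\eqref{eq:R2} with $\sum_vv\le2T$, we get
\begin{equation*}
R_1+R_2\le\mathcal{O}\Big(\Psi(p)+\sum_jQ_j+\frac{KT\log^2T}{\sqrt n}\Big),
\end{equation*}
where $Q_j=\sum_vv(1+\lambda_{j,v})\min\{p_j,\theta_v\}$.

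If $p_j\le1/T$, then every $\lambda_{j,v}$ is zero and $Q_j\le2p_jT$. Otherwise split the sum at $v=\sqrt{T/p_j}$. The margins up to this value contribute at most $2\sqrt{p_jT}$. The larger ones contribute at most
\begin{equation*}
\sqrt{p_jT}\sum_{k\ge0}2^{-k}\big(1+4(k+1)\log2\big)\le14\sqrt{p_jT}.
\end{equation*}
So $Q_j\le16\psi(p_j)$ in both cases. As $n\ge\alpha N/K^2$, \eqref{eq:split} becomes
\begin{equation*}
\Rm\le\mathcal{O}\Big(\Psi(p)+\alpha T+\frac{K^2T\log^2T}{\sqrt{\alpha N}}\Big).
\end{equation*}
If $\alpha<1$, the last two terms are equal and the theorem follows. If $\alpha=1$, it follows from $\Rm\le T$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:low} and Corollary \ref{cor}}

\begin{lemma}\label{lem:low}
Fix a single-task algorithm. Let $r_a$ be its largest expected regret over the $\{0,1\}$-valued loss sequences whose unique best arm is $a$. Let $o$ minimize $r_o$, and put $T'=T-1$ and $U=\{j\ne o:r_j\le T'/32\}$. Then
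\begin{equation}\label{eq:front}
r_o\ge\sum_{j\in U}\frac{T'}{128\,r_j},
\end{equation}
and $\sum_aq_ar_a\ge\Psi(q)/69$ for every distribution $q$.
\end{lemma}

\begin{IEEEproof}
In every sequence below, the last round gives loss $0$ to a designated arm and loss $1$ to the others. Taking all earlier losses to be zero shows that $r_o\ge0$ and $r_o+r_j\ge1$. Thus $r_j>0$ for $j\ne o$.

For $j\in U$ put $\Delta_j=8r_j/T'\le1/4$. In the first $T'$ rounds let $\ell_{t,a}=\ind{\omega_t\le\mu_a}$, where the $\omega_t$ are independent and uniform on $[0,1]$. Environment $o$ designates $o$, and has $\mu_j=\frac12+\Delta_j$ on $U$ and $\mu_a=\frac12$ elsewhere. Environment $j\in U$ designates $j$ and changes only $\mu_j$, to $\frac12-\Delta_j$. In every realization, the designated arm is the unique best arm.

Let $n_j$ count the plays of $j$ in the first $T'$ rounds, and let subscripts of $\E$ indicate the environment. Then
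\begin{equation*}
r_j\ge\Delta_j(T'-\E_jn_j),\qquad r_o\ge\sum_{j\in U}\Delta_j\E_on_j .
\end{equation*}
Since $r_o\le r_j$, we get $\E_jn_j\ge7T'/8$ and $\E_on_j\le T'/8$. The two laws of the first $T'$ rounds are therefore at total variation distance at least $3/4$. By Pinsker's inequality their relative entropy exceeds $1$. By the chain rule it equals
\begin{equation*}
\E_on_j\cdot2\Delta_j\log\frac{1+2\Delta_j}{1-2\Delta_j}\le16\Delta_j^2\,\E_on_j .
\end{equation*}
So $\Delta_j\E_on_j\ge1/(16\Delta_j)$, which proves \eqref{eq:front}.

Next, $\sum_aq_ar_a\ge\frac12(r_o+\sum_{j\ne o}q_jr_j)$. By \eqref{eq:front}, each $j\in U$ contributes at least $\frac12(T'/(128r_j)+q_jr_j)\ge\sqrt{q_jT'/128}$. Each other $j\ne o$ contributes at least $q_jT'/64$. Both quantities are at least $\psi(q_j)/69$.
\end{IEEEproof}

For Corollary~\ref{cor}, take the anchor $o$ of Lemma~\ref{lem:low}, with rates $1/r_j$ on $U$ and zero elsewhere. By \eqref{eq:front}, $T\Gamma=\mathcal{O}(r_o)$, and $\sqrt T=\mathcal{O}(r_j)$ for $j\in U$. For the remaining $j\ne o$ we have $T=\mathcal{O}(r_j)$. The claim follows from Theorem~\ref{thm:in} and $r_o\le r_a\le B_a$.

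For Theorem~\ref{thm:low}, we may assume $N\ge2$, since otherwise $\Psi(p)=0$. Arrange $Np_a$ copies of each arm $a$ in a uniformly random order $a^\star_1,\dots,a^\star_N$, and build the tasks one at a time. Once the first $i-1$ tasks are fixed, the learner's behavior in task $i$, averaged over its past randomness, is a single-task algorithm. Choose for task $i$ a sequence that attains $r_{a^\star_i}$ for this algorithm. The choice does not depend on the realized actions.

Let $q$ be the empirical distribution of the remaining $m=N-i+1$ labels. It is the conditional law of $a^\star_i$, so the expected regret in task $i$ is at least $\E\Psi(q)/69$. Since $\psi$ is increasing and subadditive, $\psi(1-\max_aq_a)\le\Psi(q)$. Therefore
\begin{equation*}
2\Psi(q)\ge\sum_j\psi\big(q_j(1-q_j)\big).
\end{equation*}
Suppose $m\ge\max\{2,N/2\}$, which holds for at least half of the tasks. If $1/N\le p_j\le1/2$, then
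\begin{align*}
\E[q_j(1-q_j)]&=\tfrac{m-1}{m}\tfrac{N}{N-1}\,p_j(1-p_j)\ge p_j/4,\\
\E q_j^2&\le p_j^2+p_j/m\le3p_j^2 .
\end{align*}
By the Paley--Zygmund inequality, $q_j(1-q_j)\ge p_j/8$ with probability at least $1/192$. Also $\psi(p_j/8)\ge\psi(p_j)/8$. Every arm except a most frequent one has $p_j\le1/2$, so $\E\Psi(q)\ge\Omega(\Psi(p))$. Averaging over the tasks and fixing the worst order completes the proof. \hfill$\blacksquare$

\section{Conclusion}

In this paper, we determine how much an adversarial bandit learner can gain, over many tasks, from similarity among the true optima. For multi-armed bandits the optimal meta-regret is $\Psi(p)$ up to a constant factor, and it is attained efficiently with no gap assumption. For linear bandits on the ball, a gain appears only below a variance threshold. The optimal dependence on $N$, adversaries that react to the learner, and linear bandits on other action sets remain open.

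\begin{thebibliography}{99}
\bibitem{finn2019} C.~Finn, A.~Rajeswaran, S.~Kakade, and S.~Levine, ``Online meta-learning,'' in \emph{ICML}, 2019.
\bibitem{balcan2019} M.-F. Balcan, M.~Khodak, and A.~Talwalkar, ``Provable guarantees for gradient-based meta-learning,'' in \emph{ICML}, 2019.
\bibitem{khodak2019} M.~Khodak, M.-F. Balcan, and A.~Talwalkar, ``Adaptive gradient-based meta-learning methods,'' in \emph{NeurIPS}, 2019.
\bibitem{denevi2019} G.~Denevi, D.~Stamos, C.~Ciliberto, and M.~Pontil, ``Online-within-online meta-learning,'' in \emph{NeurIPS}, 2019.
\bibitem{khodak2023} M.~Khodak, I.~Osadchiy, K.~Harris, M.-F. Balcan, K.~Y. Levy, R.~Meir, and Z.~S. Wu, ``Meta-learning adversarial bandit algorithms,'' in \emph{NeurIPS}, 2023.
\bibitem{mkk2022} D.~Muthirayan, D.~Kalathil, and P.~P. Khargonekar, ``Meta-learning online control for linear dynamical systems,'' arXiv:2208.10259, 2022.
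\bibitem{osadchiy2022} I.~Osadchiy, K.~Y. Levy, and R.~Meir, ``Online meta-learning in adversarial multi-armed bandits,'' arXiv preprint, 2022.
\bibitem{azizi2022} M.~Azizi, T.~Duong, Y.~Abbasi-Yadkori, A.~Gy\"orgy, C.~Vernade, and M.~Ghavamzadeh, ``Non-stationary bandits and meta-learning with a small set of optimal arms,'' arXiv:2202.13001, 2022.
\bibitem{streeter2008} M.~Streeter and D.~Golovin, ``An online algorithm for maximizing submodular functions,'' in \emph{NeurIPS}, 2008.
\bibitem{li2026} H.~Li, J.~Xu, and Z.~Xie, ``Meta-LinEXP3: Online-within-online learning for adversarial linear contextual bandits,'' arXiv:2609.09907, 2026.
\bibitem{lattimore2015} T.~Lattimore, ``The Pareto regret frontier for bandits,'' in \emph{NeurIPS}, 2015.
\bibitem{gerchinovitz2016} S.~Gerchinovitz and T.~Lattimore, ``Refined lower bounds for adversarial bandits,'' in \emph{NeurIPS}, 2016.
\bibitem{audibert2009} J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
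\bibitem{zimmert2021} J.~Zimmert and Y.~Seldin, ``Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits,'' \emph{Journal of Machine Learning Research}, vol.~22, 2021.
\bibitem{kocak2014} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos, ``Efficient learning by implicit exploration in bandit problems with side observations,'' in \emph{NeurIPS}, 2014.
\bibitem{neu2015} G.~Neu, ``Explore no more: Improved high-probability regret bounds for non-stochastic bandits,'' in \emph{NeurIPS}, 2015.
\bibitem{bubeck2017} S.~Bubeck, Y.~T. Lee, and R.~Eldan, ``Kernel-based methods for bandit convex optimization,'' in \emph{STOC}, 2017.
\bibitem{agarwal2017} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire, ``Corralling a band of bandit algorithms,'' in \emph{COLT}, 2017.
\bibitem{neely2010} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
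\bibitem{cesa2006} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{bck2012} S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade, ``Towards minimax policies for online linear optimization with bandit feedback,'' in \emph{COLT}, 2012.
\bibitem{rt2010} P.~Rusmevichientong and J.~N. Tsitsiklis, ``Linearly parameterized bandits,'' \emph{Mathematics of Operations Research}, vol.~35, no.~2, 2010.
\bibitem{shamir2015} O.~Shamir, ``On the complexity of bandit linear optimization,'' in \emph{COLT}, 2015.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:in}}\label{app:in}

Define $F_{T+1}$ and $x_{T+1}$ by the same rule as in Algorithm~\ref{alg:in}. Every $x_t$ has full support on $S$. Fix $t$, and write $x=x_t$, $x'=x_{t+1}$, $u_a=\sqrt{x'_a}-\sqrt{x_a}$, and
\begin{equation*}
\mathcal D=\sum_a\frac{u_a^2}{\sqrt{x_a}},\qquad H=H(x)=\sum_a\sqrt{x_a}(1-\sqrt{x_a}).
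\end{equation*}
The quantity $\mathcal D$ is the Bregman divergence of $-2H(\cdot)$, so $F_t(x')=F_t(x)+c_t\mathcal D$. Also $\sum_au_a^2\le\mathcal D$, and
\begin{equation}\label{eq:small}
\sum_{a:\,x_a\le1/2}\sqrt{x_a}\le\frac{H}{1-1/\sqrt2}\le\frac72H .
\end{equation}

We need three inequalities:
\begin{align}
H(x')&\ge H/2-\mathcal D,\label{eq:a}\\
\tfrac12\norm{x-x'}_1&\le3\sqrt{\mathcal DH}+\mathcal D,\label{eq:b}\\
z(x_a-x'_a)&\le\tfrac{c_t}2\mathcal D+\tfrac2{c_t}z^2x_a^{3/2}\quad(z\ge0).\label{eq:c}
\end{align}
For \eqref{eq:a}, the identity $\sum_a(2\sqrt{x_a}u_a+u_a^2)=0$ gives
\begin{equation*}
H(x')-H=\sum_au_a(1-\sqrt{x_a})-\tfrac12\sum_au_a^2 .
\end{equation*}
By Cauchy--Schwarz, the first sum is at least $-\sqrt{\mathcal DH}\ge-(\mathcal D+H)/2$. For \eqref{eq:b}, omit a largest coordinate of $x$. The left side is at most the sum of $2\sqrt{x_a}|u_a|+u_a^2$ over the other coordinates, all of which have $x_a\le1/2$. By \eqref{eq:small} they satisfy $\sum x_a^{3/2}\le7H/4$, and Cauchy--Schwarz gives the claim. For \eqref{eq:c}, use $x_a-x'_a\le2\sqrt{x_a}|u_a|$ and the arithmetic--geometric mean inequality.

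Let $\Phi_t=F_t(x_t)$ and $\delta=c_t-c_{t+1}=10/\sqrt T$. By \eqref{eq:a},
\begin{align*}
&\Phi_{t+1}-\Phi_t=c_t\mathcal D+\ip{m_t}{x'}+2\delta H(x')\\
&\quad\ge\ip{m_t}{x}+\delta H+(c_t-2\delta)\mathcal D-\ip{m_t}{x-x'}.
\end{align*}
Split $m_t$ into $\hat\ell_t\ind{x_{A_t}\le1/2}$ and a remainder, whose entries lie in $[0,3]$. Apply \eqref{eq:c} to the first part and \eqref{eq:b} to the second. With
\begin{equation*}
\sigma_t=\frac2{c_t}\,\hat\ell_{t,A_t}^{\,2}\,x_{A_t}^{3/2}\,\ind{x_{A_t}\le1/2},
\end{equation*}
this gives
\begin{align*}
\ip{m_t}{x-x'}&\le\tfrac{c_t}{2}\mathcal D+\sigma_t+9\sqrt{\mathcal DH}+3\mathcal D\\
&\le(\tfrac34c_t+3)\mathcal D+\sigma_t+81H/c_t .
\end{align*}
Since $T\ge16$ and $c_t\ge10\sqrt T$, we have $c_t/4\ge2\delta+3$ and $\delta c_t\ge100$. Therefore
\begin{equation}\label{eq:step}
\ip{m_t}{x}\le\Phi_{t+1}-\Phi_t+\sigma_t-19H/c_t .
\end{equation}

Let $\E_t$ denote expectation given the earlier rounds. By \eqref{eq:small}, $\E_t\sigma_t\le7H/c_t$. When $x_a\le1/2$, the denominator of $\hat\ell_{t,a}$ is at least $\max\{x_a,1/(2T)\}$. Hence $0\le\sigma_t\le2\sqrt{2T}/c_t\le1$.

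Next let $\beta_t=\ell_{t,A_t}-\ip{\hat\ell_t}{x}$, which lies in $[0,1]$. It satisfies
\begin{equation*}
\E_t\beta_t\le\sum_{a\in S}\gamma_a(1-x_a)\le\Gamma+\gamma_o(1-x_o).
\end{equation*}
We have $\ell_{t,A_t}=\ip{m_t}{x}+\beta_t-\gamma_o(1-x_o)$, so \eqref{eq:step} gives
\begin{equation*}
\ell_{t,A_t}\le\Phi_{t+1}-\Phi_t+\Gamma+Z_t,
\end{equation*}
where $Z_t=\sigma_t+\beta_t-\E_t[\sigma_t+\beta_t]$. These martingale differences have conditional variance at most $1$, because $\sigma_t+\beta_t\in[0,2]$. Thus $Z=\sum_tZ_t$ has $\E Z=0$ and $\E Z^2\le T$. At the two ends of the task,
\begin{align*}
\Phi_{T+1}&\le F_{T+1}(e_a)=\hat L_a+(1/\gamma_a+\sqrt T)\ind{a\ne o},\\
-\Phi_1&\le\sum_{a\in S\setminus\{o\}}\max_{w\ge0}\Big(2c_1\sqrt w-\frac w{\gamma_a}\Big)=400T\Gamma .
\end{align*}
Summing over $t$ proves \eqref{eq:path}.

The bound $\E\hat L_a\le L_a$ holds because the denominator of $\hat\ell_{t,a}$ is at least $x_a$. For \eqref{eq:mgf}, the function $y\mapsto\log(1+(e^y-1)/x_a)$ vanishes at $0$. On $[0,\gamma_a]$ its derivative is
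\begin{equation*}
\frac1{x_a+(1-x_a)(1-e^{-y})}\ge\frac1{x_a+\gamma_a(1-x_a)}.
\end{equation*}
Taking $y=\gamma_a\ell_{t,a}$ shows that $e^{\gamma_a\hat\ell_{t,a}}-1\le(e^{\gamma_a\ell_{t,a}}-1)/x_a$ when $A_t=a$. Only one arm is drawn, so
\begin{align*}
\E_t\exp\Big(\sum_{a\in U}\gamma_a\hat\ell_{t,a}\Big)&\le1+\sum_{a\in U}(e^{\gamma_a\ell_{t,a}}-1)\\
&\le\exp\Big(\sum_{a\in U}\gamma_a\ell_{t,a}\Big).
\end{align*}
Iterating over $t$ proves \eqref{eq:mgf}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:ball}}\label{app:ball}

\textit{Part (i).} By \cite{bck2012}, a polynomial-time base algorithm has expected regret $\mathcal{O}(\sqrt{dT\log T})$ when actions and losses lie in the unit ball. Let $C_i$ be its expected loss on task $i$, and let $L_i=\sum_t\ell_{i,t}$.

The outer loop keeps a point of the convex set $\{(w,\lambda):\lambda\ge0,\ \norm w+\lambda\le1\}$. In an ordinary task, it runs the base algorithm with probability $\lambda$ and otherwise plays $w/(1-\lambda)$ throughout. The expected loss is $\ip{L_i}{w}+\lambda C_i$.

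With probability $\alpha$ the task is instead an audit, which draws $J$ uniformly from $[d+1]$. It plays $e_J$ throughout if $J\le d$, and runs the base algorithm if $J=d+1$. The total observed loss, multiplied by $(d+1)e_J/\alpha$, serves as an estimate of $(L_i,C_i)$; in ordinary tasks the estimate is zero. This estimate is unbiased and has second moment at most $(d+1)^2T^2/\alpha$. Projected online gradient descent from the origin therefore has average regret at most $(d+1)T/\sqrt{\alpha N}$ against any point of the set. The audits add at most $2\alpha T$. Take $\alpha=((d+1)^2/N)^{1/3}$; if this exceeds $1$, the claim is trivial.

The comparator $(0,1)$ has meta-regret at most $\mathcal{O}(\sqrt{dT\log T})$. The comparator $(\bar u,0)$ has meta-regret
\begin{equation*}
\frac1N\sum_i\norm{L_i}(1-\ip{u^\star_i}{\bar u})\le T(1-\norm{\bar u}^2)=\overline D^2T .
\end{equation*}

\textit{Part (ii).} As in the proof of Theorem~\ref{thm:low}, the tasks can be chosen one at a time. It suffices to defeat any single-task algorithm with a sequence whose optimum is within $D$ of $e_1$. We use a local version of the standard lower-bound arguments for linear bandits \cite{rt2010,shamir2015}. For a large universal constant $C_0$, set
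\begin{equation*}
s^2=\frac1{C_0d\log T},\qquad\varepsilon^2=\min\Big\{\frac{D^2}{8(d-1)},\frac{s}{2\sqrt T}\Big\}.
\end{equation*}
For signs $\sigma=(\sigma_2,\dots,\sigma_d)$, let $u_\sigma=(\sqrt{1-(d-1)\varepsilon^2},\varepsilon\sigma)$. Then $\norm{u_\sigma-e_1}\le D/2$. Let $\ell_t=-u_\sigma/2+\nu_t$ with independent $\nu_t\sim\mathcal N(0,s^2I)$. Extend the algorithm arbitrarily to observations outside the allowed range.

Put $\bar x_t=x_t/\norm{x_t}$, or $\bar x_t=e_1$ if $x_t=0$. The conditional regret of round $t$ against $u_\sigma$ is
\begin{equation*}
\tfrac12(1-\ip{u_\sigma}{x_t})\ge\tfrac14\norm{x_t-u_\sigma}^2\ge\tfrac1{16}\norm{\bar x_t-u_\sigma}^2 .
\end{equation*}
For $j\ge2$ let $h_j(\sigma)=\E_\sigma\sum_t(\bar x_{t,j}-\varepsilon\sigma_j)^2$, and let $\sigma'$ be $\sigma$ with sign $j$ flipped. If $h_j(\sigma)\le T\varepsilon^2$, the relative entropy between the two laws of the observations is
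\begin{equation*}
\frac{\varepsilon^2}{2s^2}\,\E_\sigma\sum_t\bar x_{t,j}^2\le\frac{2T\varepsilon^4}{s^2}\le\frac12 .
\end{equation*}
Their total variation distance is then at most $1/2$. Considering the sign of each $\bar x_{t,j}$ gives $h_j(\sigma)+h_j(\sigma')\ge T\varepsilon^2/2$. This also holds when $h_j(\sigma)>T\varepsilon^2$. Hence some $\sigma$ has expected regret at least $\rho=(d-1)T\varepsilon^2/64$. This is of the claimed order, and $\rho\ge\Omega(C_0^{-1/2})$ because $D^2T\ge16$.

Call a realization good if all $T+1$ vectors $\nu_1,\dots,\nu_T$ and $T^{-1/2}\sum_t\nu_t$ have norm at most $1/2$. In that case $\norm{\ell_t}\le1$ for all $t$, and the true optimum is within $2/\sqrt T\le D/2$ of $u_\sigma$. Since $\E e^{\chi^2_d/4}=2^{d/2}$, a bad realization has probability $\delta\le\sqrt2\,(T+1)T^{-C_0/16}$. By Cauchy--Schwarz, bad realizations contribute at most $2T\sqrt\delta$ to the expected regret, which is below $\rho/2$ for large $C_0$. So some good realization has regret at least $\rho/2$ against $u_\sigma$, and hence against its true optimum. \hfill$\blacksquare$

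\end{document}
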